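\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Pp}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defin}[prop]{Definition}

\title{A short convergence proof for the subgradient method in maxmin fair division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dall'Aglio and Di Luca compute maxmin divisions of a completely divisible good by repeatedly adjusting the coefficients of a maxsum partition. We give a short proof of their convergence theorem. A small coefficient can only increase, so the iteration stays in the simplex. One inequality for squared distances then yields both the duality formula for the maxmin value and the convergence of the coefficients. An example shows that the step sizes in the original proof need a correction, which the new proof supplies.
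\end{abstract}

\section{Introduction}

A referee has to share a cake among players who disagree about the worth of its parts, and wants the least satisfied player to do as well as possible. Such a division is not easy to find directly. It is much easier to attach a coefficient to each player and to give every crumb to the player whose valuation, multiplied by that coefficient, is highest. The referee can then lower the coefficients of those who did better than average, raise the others, and try again. The question is whether these corrections lead to the maxmin division.

Dubins and Spanier \cite{ds61} proved that maxmin partitions exist, and Legut and Wilczy\'nski \cite{lw88} described them through weighted densities. Bounds on the maxmin value were obtained by Elton et al.\ \cite{ehk86} and Legut \cite{l88}. Dall'Aglio \cite{d01} expressed this value as the minimum of a convex function of the coefficients, and Dall'Aglio et al.\ \cite{dbt09} extended the problem to coalitions.

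The referee's procedure is due to Dall'Aglio and Di Luca \cite{dd12}. Their main result (Propositions 4.5 and 4.6 there) says that any diminishing step size rule can be reduced to one for which the coefficients stay positive and reach, or converge to, an optimal vector. Under a disagreement assumption, the utilities and a lower bound also reach, or converge to, the maxmin value. Later papers improved the bounds \cite{dd13} and gave exact algorithms for three players and finitely many goods \cite{ddm16}.

The only earlier proof that we know is the one in \cite{dd12}. It quotes the convergence theorem for the projected subgradient method, the duality formula of \cite{d01}, and Barbanel's results on supporting hyperplanes \cite{b05}. It controls the step sizes through a contradiction argument with nested subsequences. The proof below needs none of these. Beyond elementary analysis, it uses only the classical fact that the range of the partitions is compact and convex. It also repairs one point. In \cite{dd12} the convergence of the coefficients is inferred from the fact that the steps tend to zero, and we show that it can fail for the steps chosen there. The theorem as stated is true.

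The tools are standard. The distance inequality is the usual one for subgradient methods; see Shor \cite{s85}. Convergence of the iterates under square-summable steps, and the averaging of the subproblem solutions, are treated by Larsson et al.\ \cite{lps99} and by Anstreicher and Wolsey \cite{aw09}, the closest works in method. Deriving a minimax theorem from the analysis of an iteration is an idea we take from Freund and Schapire \cite{fs99}, here with the Euclidean estimate used by Zinkevich \cite{z03}. Lemma \ref{barrier} is a direct and uniform version of an observation in \cite{dd12}: a zero coefficient is incompatible with a positive utility.

Section 2 sets out the model and Section 3 the two bounds. Section 4 begins with the complete proof of the theorem, then discusses the original step rule and gives the example. Section 5 contains some closing comments.

\section{The model and the coalitional maxmin problem}

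The good is a measurable space $C$, and the preferences of the players are probability measures $\mu_1,\ldots,\mu_n$ on it. The assumptions are those of \cite{dd12}.
\begin{description}
\item[(CD)] \emph{Complete divisibility.} Each $\mu_i$ is nonatomic.
\item[(MAC)] \emph{Mutual absolute continuity.} The $\mu_i$ have the same null sets.
\item[(RD)] \emph{Relative disagreement.} If $i\ne k$ and $\mu_i(A),\mu_k(A)>0$, then some measurable $B\subset A$ has $\mu_i(B)/\mu_i(A)\ne\mu_k(B)/\mu_k(A)$.
\end{description}
We assume (CD) and (MAC) throughout, and (RD) only where stated. Let $\nu$ be any finite measure with the same null sets as the $\mu_i$. The densities $f_i=d\mu_i/d\nu$ can be taken finite and positive everywhere.

The players are partitioned into coalitions $\Gamma=\{S_1,\ldots,S_m\}$ with weights $w(S_j)>0$. For $j\in M=\{1,\ldots,m\}$ put
\[
f_j^w=\frac{\max_{i\in S_j}f_i}{w(S_j)},\qquad \mu_j^w(B)=\int_B f_j^w\,d\nu .
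\]
These measures have the same null sets as the $\mu_i$, so they are nonatomic. With $\Pi_m$ the class of measurable partitions of $C$ into $m$ sets, the maxmin value is
\[
v=v(\Gamma,w)=\max_{(B_1,\ldots,B_m)\in\Pi_m}\ \min_{j\in M}\mu_j^w(B_j).
\]
Singleton coalitions with unit weights give the competitive problem.

\subsection{The partition range}

We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{dww51} (see also \cite[Theorem 1]{ds61}): \emph{for finite nonatomic measures $\mu_1^w,\ldots,\mu_m^w$, the set
\[
\Pp=\{(\mu_1^w(B_1),\ldots,\mu_m^w(B_m)):(B_1,\ldots,B_m)\in\Pi_m\}
\]
is compact and convex.} In particular, the maximum defining $v$ is attained.

Write $e_j$ for the unit vectors of $\mathbb{R}^m$, $\one=(1,\ldots,1)$, and $\Delta$ for the unit simplex. The range $\Pp$ contains the points $\mu_j^w(C)e_j$ and their average, so $v>0$. For $u\in\Pp$ let $\bar u$ be the mean of its coordinates. In the Euclidean norm,
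\[
\|u-\bar u\one\|\le\|u\|\le L:=\|(\mu_1^w(C),\ldots,\mu_m^w(C))\|.
\]

\section{Upper and lower bounds}

For $\alpha\in\Delta$ define the continuous function
\[
g(\alpha)=\int_C\max_{k\in M}\alpha_kf_k^w\,d\nu ,
\]
and let $\Delta^*$ be the set of its minimum points. Comparing integrands gives
\begin{equation}\label{support}
\sum_{j\in M}\alpha_j\mu_j^w(B_j)\le g(\alpha)\qquad\text{for all }(B_1,\ldots,B_m)\in\Pi_m,
\end{equation}
with equality if and only if
\begin{equation}\label{maxsum}
\alpha_jf_j^w=\max_{k\in M}\alpha_kf_k^w\quad\text{a.e. on }B_j,\text{ for every }j\in M.
\end{equation}

\begin{defin}
A partition satisfying \eqref{maxsum} is a \emph{maxsum partition} for $\alpha$. The corresponding point $u\in\Pp$ is a \emph{partition value vector} (PVV) for $\alpha$.
\end{defin}

One such partition gives each point to the first index attaining the maximum. In what follows ties may be broken in any measurable way. Every PVV for $\alpha$ satisfies $\langle\alpha,u\rangle=g(\alpha)$.

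The next bounds come from \cite{dd12}, where the lower one is computed by Cramer's rule.\footnote{Proposition 3.4 of \cite{dd12} also asserts $\underline v(u)\ge\min_ju_j$. This plays no part in the convergence theorem and can fail. Three players with unit weights who value three homogeneous goods at $(.9,.05,.05)$, $(.1,.8,.1)$ and $(.1,.1,.8)$ have the PVV $u=(.9,.8,.8)$, with $\underline v(u)=.75$.}

\begin{prop}\label{bounds}
For $\alpha\in\Delta$ and $u\in\Pp$,
\[
\underline v(u):=\frac{\max_ku_k}{1+\sum_j\lambda_j}\le v\le g(\alpha),
\qquad\text{where }\lambda_j=\frac{\max_ku_k-u_j}{\mu_j^w(C)} .
\]
\end{prop}

\begin{proof}
For the upper bound, apply \eqref{support} to a maxmin partition. For the lower bound, divide the identity $u+\sum_j\lambda_j\mu_j^w(C)e_j=(\max_ku_k)\one$ by $1+\sum_j\lambda_j$. It expresses $\underline v(u)\one$ as a convex combination of points of $\Pp$.
\end{proof}

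\section{The subgradient method}

A \emph{diminishing step size rule} is a sequence of positive numbers that tends to zero and has infinite sum. Given $\alpha^0\in\Delta$ and steps $s'_t$, the method is
\begin{equation}\label{rec}
u^t=\text{a PVV for }\alpha^t,\qquad \alpha^{t+1}=\alpha^t-s'_t(u^t-\bar u^t\one).
\end{equation}
The update preserves the sum of the coefficients. We first show that one fixed bound on the steps keeps them positive.

\begin{lemma}\label{barrier}
There is $c\in(0,1]$ such that $\alpha_j-s(u_j-\bar u)>0$ for all $\alpha\in\Delta$, all PVVs $u$ for $\alpha$, all $j\in M$ and all $s\in(0,c]$.
\end{lemma}

\begin{proof}
Let $\varphi=\min_kf_k^w>0$ and $\rho=\frac1m\int_C\varphi\,d\nu$, so that $\bar u\ge\rho>0$ on $\Pp$. The sets $\{\delta f_j^w\ge\varphi/m\}$ decrease to the empty set as $\delta\downarrow0$. Fix $\delta>0$ such that $\mu_j^w\{\delta f_j^w\ge\varphi/m\}<\rho$ for all $j$, and let $c=\min\{1,\delta/L\}$.

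If $\alpha_j>\delta$, then $s(u_j-\bar u)\le cL<\alpha_j$. If $\alpha_j\le\delta$, then $\delta f_j^w\ge\max_k\alpha_kf_k^w\ge\varphi/m$ a.e.\ on the share of $j$. Hence $u_j<\rho\le\bar u$, and the $j$-th coefficient strictly increases.
\end{proof}

The next two propositions contain Propositions 4.5 and 4.6 of \cite{dd12}. The limits always hold, so the alternative of reaching the optimum in finitely many steps need not be listed.

\begin{prop}\label{main}
Assume (CD) and (MAC). For every diminishing step size rule $\{s_t\}$ there is a diminishing step size rule $s'_t\le s_t$ such that, for every $\alpha^0\in\Delta$, the sequence \eqref{rec} has $\alpha_j^t>0$ for all $t\ge1$ and $j\in M$, and
\[
\alpha^t\to\alpha^*\in\Delta^*,\qquad g(\alpha^t)\to g(\alpha^*)=v .
\]
\end{prop}

\begin{proof}
Put $\sigma_t=1+s_0+\cdots+s_t$ and $s'_t=cs_t/\sigma_t\le\min\{c,s_t\}$. Lemma \ref{barrier} gives positivity. Moreover $\sum s'_t=\infty$ and $\sum(s'_t)^2<\infty$, by the Abel--Dini argument: $\{s_t\}$ is bounded, and
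\[
\sum_{t=q+1}^T\frac{s_t}{\sigma_t}\ge1-\frac{\sigma_q}{\sigma_T}\xrightarrow[T\to\infty]{}1\quad\text{for every }q,
\qquad
\frac{s_t}{\sigma_t^2}\le\frac1{\sigma_{t-1}}-\frac1{\sigma_t}.
\]

For any $\beta\in\Delta$ the vector $\alpha^t-\beta$ is orthogonal to $\one$. Expanding the square therefore gives
\begin{equation}\label{key}
\|\alpha^{t+1}-\beta\|^2\le\|\alpha^t-\beta\|^2-2s'_t\bigl(g(\alpha^t)-\langle\beta,u^t\rangle\bigr)+L^2(s'_t)^2 .
\end{equation}
We use this twice.

First take for $\beta$ a vertex. The average $\hat u^T=\sum_{t<T}s'_tu^t/\sum_{t<T}s'_t$ lies in $\Pp$, so its smallest coordinate $\hat u_j^T$ is at most $v$. Summing \eqref{key} with $\beta=e_j$, and using $\|\alpha^0-e_j\|^2\le2$, we get
\begin{equation}\label{gap}
\sum_{t<T}s'_t\bigl(g(\alpha^t)-v\bigr)\le\sum_{t<T}s'_t\bigl(g(\alpha^t)-\hat u_j^T\bigr)\le1+\frac{L^2}{2}\sum_{t<T}(s'_t)^2 .
\end{equation}
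The right side is bounded and $g\ge v$, so $\liminf g(\alpha^t)=v$. Hence some subsequence $\alpha^{t_k}$ converges to a point $\alpha^*$ with $g(\alpha^*)=v$, and $\alpha^*\in\Delta^*$.

Now take $\beta=\alpha^*$. By \eqref{support}, $\langle\alpha^*,u^t\rangle\le g(\alpha^*)\le g(\alpha^t)$, so \eqref{key} gives
\[
\sup_{t\ge t_k}\|\alpha^t-\alpha^*\|^2\le\|\alpha^{t_k}-\alpha^*\|^2+L^2\sum_{t\ge t_k}(s'_t)^2\xrightarrow[k\to\infty]{}0 .
\]
Thus $\alpha^t\to\alpha^*$, and $g(\alpha^t)\to v$ by continuity.
\end{proof}

The convergence of the utilities does not depend on how the coefficients were produced.

\begin{prop}\label{pvv}
Assume (CD), (MAC) and (RD). Let $\alpha^t\in\Delta$ satisfy $g(\alpha^t)\to v$, as in Proposition \ref{main}, and let $u^t$ be a PVV for $\alpha^t$. Then $u^t\to v\one$ and $\underline v(u^t)\to v$.
\end{prop}

\begin{proof}
Since $\Delta$ is compact, it suffices to treat subsequences along which $\alpha^t$ converges to some $\beta$. For a maxmin partition $B^*$,
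\[
v\le\sum_j\beta_j\mu_j^w(B_j^*)\le g(\beta)=v ,
\]
so both inequalities are equalities. By the second, $B^*$ satisfies \eqref{maxsum} for $\beta$. As no $B_j^*$ is null, this forces every $\beta_j>0$. The first then gives $\mu_j^w(B_j^*)=v$ for all $j$.

For $j\ne k$, the set $\{\beta_jf_j^w=\beta_kf_k^w\}$ is covered by finitely many sets $\{f_i=\lambda f_h\}$ with $i\in S_j$, $h\in S_k$ and $\lambda>0$. Each of these is null by (RD), because $\mu_i$ and $\mu_h$ are proportional on it. So at almost every point of $B_j^*$ the index $j$ is the strict maximizer for $\beta$, and hence for $\alpha^t$ when $t$ is large. By dominated convergence, $u_j^t\to\mu_j^w(B_j^*)=v$. Finally, $\underline v$ is continuous on $\Pp$ and $\underline v(v\one)=v$.
\end{proof}

This completes the proof of the theorem. The two subsections below are not needed for it.

\subsection{The algorithm}

The algorithm in \cite{dd12} fixes an integer $K\ge2$ and uses the steps
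\begin{equation}\label{oldrule}
s'_t=\min\{s_t,\tau_t\},\qquad
\tau_t=\frac{K-1}{K}\min_{j:\,u_j^t>\bar u^t}\frac{\alpha_j^t}{u_j^t-\bar u^t},
\end{equation}
with $\min\emptyset=\infty$. These keep the iterates in $\Delta$. Lemma \ref{barrier} gives $\tau_t\ge c/2$, so $s'_t=s_t$ for all large $t$, and \eqref{oldrule} is a diminishing rule. The classical argument for such rules (cf.\ \cite{s85}) shows that every conclusion above holds for it too, except possibly the convergence of $\alpha^t$ to a single point.

\begin{prop}\label{anyrule}
Assume (CD) and (MAC). If $\{s'_t\}$ is any diminishing step size rule for which \eqref{rec} stays in $\Delta$, then $d_t:=\operatorname{dist}(\alpha^t,\Delta^*)\to0$ and $g(\alpha^t)\to v$. Under (RD), also $u^t\to v\one$ and $\underline v(u^t)\to v$.
\end{prop}

\begin{proof}
By compactness, $d_t\to0$ along a subsequence if and only if $g(\alpha^t)\to\min g=v$ along it. Inequalities \eqref{key} and \eqref{gap} still hold, and the right side of \eqref{gap} is $o(\sum_{t<T}s'_t)$. Hence $\liminf d_t=0$.

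Apply \eqref{key} with $\beta$ a point of $\Delta^*$ nearest to $\alpha^t$. It shows that $d_{t+1}>d_t$ is possible only if $g(\alpha^t)-v<L^2s'_t/2$. Along such times $d_t$ tends to zero, and so does $d_{t+1}\le d_t+Ls'_t$. For each $\varepsilon>0$ we therefore have $d_{t+1}\le\max\{d_t,\varepsilon\}$ for all large $t$. Together with $\liminf d_t=0$, this gives $d_t\to0$. Proposition \ref{pvv} gives the last claim.
\end{proof}

Under (RD), both stopping tests of \cite{dd12} (a small gap between the bounds, or a small spread of the utilities) are thus met in finitely many steps. To make the coefficients converge as well, it is enough to replace $s_t$ by $s_t/\sigma_t$ in \eqref{oldrule}. The steps are then square-summable, the proof of Proposition \ref{main} applies, and $c$ need not be known.

\subsection{A four-player example}

We show that with \eqref{oldrule} unmodified the coefficients may neither reach $\Delta^*$ nor converge.

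Define odd functions $a,b$ on $[-1,1]$, constant on each $I_k=(2^{-k},2^{1-k}]$, as follows. For $k\ge2$ let $(a,b)=10^{-k}(2,1)$ if $k$ is even and $(a,b)=10^{-k}(1,2)$ if $k$ is odd. On $I_1$ let $(a,b)=(1/10,11/105)$, which makes $\int_0^1a=\int_0^1b$. The cake consists of two copies of $[-1,1]$ with Lebesgue measure. The weighted densities of the four players on the two copies are
\[
(1+a,\ 1-a,\ \tfrac1{10},\ \tfrac1{10})\qquad\text{and}\qquad(\tfrac1{10},\ \tfrac1{10},\ 1+b,\ 1-b).
\]
They come from probability measures with $w\equiv5/11$, and (CD) and (MAC) hold. Let $B^*$ cut both copies at $0$, giving the right halves to players 1 and 3 and the left halves to players 2 and 4. It is maxsum for equal coefficients and gives everyone $1+\int_0^1a$, which therefore equals $v$.

Consider coefficients of the form
\[
\alpha=\tfrac12(p+y,\ p-y,\ 1-p+y,\ 1-p-y),
\]
where $p\in[\frac13,\frac23]$, $y=2\epsilon10^{-\ell}$, $\epsilon=\pm1$ and $\ell\ge2$. All four exceed $1/10$, so players 1 and 2 share the first copy according to the sign of $y+pa$, and players 3 and 4 share the second according to the sign of $y+(1-p)b$. On $I_k$, both $pa$ and $(1-p)b$ lie in $[\frac1310^{-k},\frac4310^{-k}]$. Hence both copies are cut at $-\epsilon r$, where $r=2^{1-\ell}$, and
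\[
u=\Bigl(1+\epsilon r+\int_r^1a,\ \ 1-\epsilon r+\int_r^1a,\ \ 1+\epsilon r+\int_r^1b,\ \ 1-\epsilon r+\int_r^1b\Bigr).
\]
In particular $B^*$ is not maxsum for $\alpha$, so $g(\alpha)>v$. A step of size $s$ acts by
\[
y\mapsto y-2\epsilon rs,\qquad p\mapsto p+s\int_0^r(a-b)=p+\tfrac{20}{21}(-20)^{-\ell}s .
\]
The step $5^{-\ell}$ sends $y$ to $-y$, and the step $\frac9{20}5^{-\ell}$ sends $y$ to $y/10$. Either step moves $p$ by less than $10^{-4}$, upward for even $\ell$ and downward for odd $\ell$.

Start from $p=1/2$ and $y=2\cdot10^{-2}$. In stage $\ell=2,3,\ldots$, repeat the step $5^{-\ell}$ until $p\ge3/5$ (for even $\ell$) or $p\le2/5$ (for odd $\ell$), and then take one step $\frac9{20}5^{-\ell}$. Each stage is finite and $p$ stays in $[\frac13,\frac23]$. Thus $\alpha^t$ never lies in $\Delta^*$ and does not converge. The steps $s_t$ tend to zero, and their sum is infinite because otherwise $\alpha^t$ would converge. Finally, $|u_j^t-\bar u^t|<1$ gives $\tau_t>1/20>s_t$, so \eqref{oldrule} leaves these steps unchanged.

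\section{Concluding remarks}

Each assumption has one main task in the proof: (MAC) keeps the coefficients positive, (CD) allows utility vectors to be averaged, and (RD) removes ties.

Inequality \eqref{gap} also bears on the question of efficiency raised in \cite{dd12}. For $0<\varepsilon\le cL^2$, run \eqref{rec} with the constant step $\varepsilon/L^2$ for $T\ge2L^2/\varepsilon^2$ iterations. Then
\[
\min_j\hat u_j^T\le v\le\min_{t<T}g(\alpha^t)\le\min_j\hat u_j^T+\varepsilon .
\]
This is the usual subgradient rate, and it gives a stopping test that works without (RD).

We leave two questions open.
\begin{itemize}
\item The example violates (RD). Does (RD) make the coefficients converge under the unmodified rule \eqref{oldrule}?
\item Proposition \ref{pvv} gives no rate for the individual PVVs. Which quantitative forms of (RD) give good rates?
\end{itemize}

\end{document}
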